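\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Consistency of extracted rules is decidable exactly for networks with one input or one output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of extracted rules is consistent if some ReLU network obeys all of them. Wurm proved that deciding consistency is co-NP-hard, and asked whether consistent sets have witnessing networks of polynomial size and whether the problem lies in $\Sigma_2^P$. We show that, for networks with $n$ inputs and $m$ outputs, consistency is decidable if and only if $n=1$ or $m=1$.

With two inputs and two outputs the problem is equivalent to the halting problem, already for a fixed number of propositional rules, and the size of the smallest witness has no computable bound. Undecidability persists for every continuous non-polynomial activation. With one input or one output, consistency of propositional, oblique and MofN rules is in P if the other dimension is fixed, and PSPACE-complete otherwise. We also classify exhaustiveness.
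\end{abstract}

\section{Introduction}

Neural networks take decisions in areas such as medicine and vehicle control, where one would like to know how they behave on whole regions of inputs. Rule extraction is a long-standing response to this wish. An algorithm inspects a trained network and returns statements of the form ``if the input satisfies $\varphi$, then the output satisfies $\psi$'', see for example \cite{mekkaoui,zilke}. Most of these algorithms are heuristic, so their results need to be checked. For a given ReLU network this task is close to the NP-complete reachability problem \cite{katz,saelzer}, and Wurm \cite{wurm} proved it co-NP-complete for the usual types of rules.

Wurm also studied two problems in which only the rules are given. Consistency asks whether any network obeys them, and exhaustiveness asks whether they determine the output. He proved both co-NP-hard for propositional, oblique and MofN rules \cite[Theorem~3]{wurm}, without an upper bound. The same state is reported in \cite[Remark~4.8]{wurm2}, and we know of no later improvement. His first open question is whether the smallest network obeying a consistent set can be bounded, perhaps polynomially, and whether consistency is in $\Sigma_2^P$.

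Our main result settles consistency for every number $n$ of inputs and $m$ of outputs. If $n,m\geq2$, it is complete for the recursively enumerable sets, and witnesses admit no computable size bound (Theorem~\ref{thm:und}). This answers the question in the negative. If $n=1$ or $m=1$, it is decidable, even when monotonicity rules are mixed in. For the three rule types above it is then in P if the other dimension is fixed, and PSPACE-complete if it is not (Theorem~\ref{thm:dec}). The same border of decidability applies to the question whether at most one function obeys the rules (Theorem~\ref{thm:exh}).

It is classical that the existence of continuous maps can be undecidable. This follows from the word problem for groups, an argument used for distributed tasks in \cite{gafni,herlihy}, and it holds even for simply connected targets \cite{cadek}. Given enough outputs, those constructions can be rewritten as rules. They do not reach $m=2$, because they need a target with a complicated fundamental group or with higher homotopy, while a connected polyhedron in the plane is homotopy equivalent to a graph. We instead put the difficulty into the way the set of allowed outputs moves with the input. The source of undecidability is subgroup membership in braid groups, due to Mihailova and Makanina \cite{mihailova,makanina}. Liberman and Teicher \cite{liberman} drew on the same source for the Hurwitz equivalence problem.

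Section~\ref{sec:prelim} fixes the notions. Section~\ref{sec:und} proves undecidability, and Section~\ref{sec:dec} treats the remaining dimensions. Section~\ref{sec:exh} deals with exhaustiveness and also answers the third question of \cite{wurm}. We close with some open problems.

\section{Preliminaries and Definitions}\label{sec:prelim}

We use the setting of \cite{wurm} and work in the Turing model. Norms and distances always refer to the maximum norm. We write $\Sigma_1$ for the class of recursively enumerable sets and $\Pi_1$ for the class of their complements. Completeness is meant with respect to many-one reductions.

\begin{definition}
A \emph{network} $N:\R^n\to\R^m$ is a composition of affine maps with rational coefficients, where an activation function is applied componentwise between any two consecutive maps. Unless stated otherwise, the activation is $\mathrm{ReLU}(t)=\max(0,t)$.\footnote{Nothing changes if the output nodes apply ReLU as well. For the upper bounds, add the rule $N(x)\geq0$. The witnesses in our lower bounds can be truncated to a fixed box, so there it suffices to translate the conclusions.}
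\end{definition}

\begin{lemma}[{\cite{arora}, see \cite[Lemma~1]{wurm}}]\label{lem:pl}
ReLU networks compute exactly the continuous piecewise linear functions with finitely many pieces and rational coefficients.
\end{lemma}

\begin{definition}
A function $N$ \emph{obeys} the rule $\varphi\Rightarrow\psi$ if $\psi(N(x))$ holds for every $x$ with $\varphi(x)$. We call $\varphi$ the conditional part and $\psi$ the conclusion. The rule is

i) \emph{propositional} if $\varphi$ and $\psi$ are Boolean combinations of comparisons of single coordinates with rational numbers,

ii) \emph{oblique} if they are Boolean combinations of rational linear inequalities,

iii) \emph{MofN} if $\psi$ is as in ii) and $\varphi$ says that at least, exactly or at most $r$ formulas from a list of such combinations are true.

These three types are called \emph{local}. Two further types are given by a rational matrix $A$ and an index $i$. For all $x,x'$ with $Ax\leq Ax'$,

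iv) a \emph{total monotonicity rule} demands $N(x)_i\leq N(x')_i$,

v) a \emph{monotonicity rule} demands that $i$ is an argmax of $N(x')$ whenever it is an argmax of $N(x)$.
\end{definition}

\begin{definition}
A finite set of rules is \emph{consistent} if some network, called a \emph{witness}, obeys all its members.
\end{definition}

Propositional rules are oblique, and oblique rules are MofN rules. Lower bounds for propositional rules therefore hold for all local types. The following example shows that consistency cannot be tested one input at a time.

\begin{example}
Let $n=m=2$. For $i=1,2$ take the rules $x_i\geq1\Rightarrow N(x)_i\geq1$ and $x_i\leq-1\Rightarrow N(x)_i\leq-1$, and add the rule that $N(x)\neq(0,0)$ for all $x$. Every input has many allowed outputs. But by the Poincar\'e--Miranda theorem, a continuous function obeying the first four rules has a zero in $[-1,1]^2$. The set is inconsistent.
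\end{example}

\section{Consistency with two inputs and two outputs}\label{sec:und}

Our rules will force the output to avoid seven points of the plane. One of them is fixed, and the other six perform braids $\beta_1,\dots,\beta_k$ as the input crosses certain squares. On the two boundary circles of an annulus of inputs we prescribe two loops that differ by a braid $\beta$. We will show that a witness exists exactly if $\beta$ lies in the group generated by the $\beta_j$.

We first recall what we need about braids. In the output plane let $o=(1,0)$ and $D=(2,9)\times(-1,1)$. Let $X$ be the space of $6$-tuples of distinct points of $D$, with base point $P=(p_1,\dots,p_6)$, $p_i=(i+2,0)$. Then $PB=\pi_1(X,P)$ is the pure braid group on six strands. Paths are composed from left to right. The \emph{holes} of $c\in X$ are its six points and the origin. Put
\[E=\{(c,y)\in X\times\R^2\mid y\text{ is not a hole of }c\},\]
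and let $Y$ be the plane without the holes of $P$. The group $F=\pi_1(Y,o)$ is free on $z,a_1,\dots,a_6$. Here $z$ runs counterclockwise along the boundary of $[-1,1]^2$, and $a_i$ is the standard loop around $p_i$, drawn as a rational polygon in $[1,9]\times[-1,1]$.

\begin{lemma}[{\cite{artin,fadell}, see \cite[Chapter~1]{birman}}]\label{lem:artin}
The projection $E\to X$ is a fibre bundle with fibre $Y$. The section $c\mapsto(c,o)$ gives $\pi_1(E)=F\rtimes PB$. For $w\in F$ and $\gamma\in PB$ write $w^\gamma=\gamma^{-1}w\gamma$. Then:

1.) $z^\gamma=z$, and $a_i^\gamma$ is a conjugate of $a_i$ within $\langle a_1,\dots,a_6\rangle$ that can be computed from a word for $\gamma$.

2.) $\gamma$ is determined by $a_1^\gamma,\dots,a_6^\gamma$.
\end{lemma}

\begin{lemma}[\cite{mihailova,makanina}]\label{lem:mih}
There is a subgroup $H=\langle\beta_1,\dots,\beta_k\rangle$ of $PB$ whose membership problem is $\Sigma_1$-complete.
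\end{lemma}

\begin{proof}
We recall the argument. There is a finitely presented group $G$ on two generators $s,t$ with $\Sigma_1$-complete word problem \cite[Chapters~11 and~12]{rotman}. The pairs of words that are equal in $G$ form a subgroup of $F_2\times F_2$. It is generated by $(s,s)$, $(t,t)$ and the pairs $(1,r)$ for the relators $r$, and it contains $(1,w)$ exactly if $w=1$ in $G$. The pure braid group on three strands contains $F_2$, so placing two copies side by side embeds $F_2\times F_2$ in $PB$.
\end{proof}

Fix such an $H$, and rational polygonal loops $b_j:[0,1]\to X$ representing the $\beta_j$. In the input plane put
\begin{align*}
\Omega&=[0,2k+3]\times[0,3],\\
Q_j&=[2j+1,2j+2]\times[1,2]\qquad(0\leq j\leq k).
\end{align*}
Let $\Omega_0$ be the annulus obtained by removing the interior of $Q_0$ from $\Omega$. The $2k$ closed horizontal sides of $Q_1,\dots,Q_k$ are called \emph{slits}, and $K$ is their union. Define $g:\Omega\setminus K\to X$ by
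\[g(x)=\begin{cases}b_j(x_1-2j-1)&\text{if }x\in Q_j,\ j\geq1,\\ P&\text{otherwise.}\end{cases}\]
This map is continuous since $b_j(0)=b_j(1)=P$. We call the holes of $g(x)$ the \emph{holes over $x$}.

If $\lambda$ is a path in $\Omega\setminus K$ whose ends lie outside $Q_1,\dots,Q_k$, then $g\circ\lambda$ is a loop at $P$. We denote its class by $[\lambda]$. It belongs to $H$, because $g$ factors through a wedge of $k$ circles on which it is given by the $b_j$. Conversely, a loop that crosses $Q_j$ once from left to right and otherwise avoids $Q_1,\dots,Q_k$ has class $\beta_j$. So every element of $H$ is the class of a loop in the interior of $\Omega\setminus K$, based at any given point of $Q_0$.

Next we define boundary values on $Z=\partial\Omega_0\cup K$. The square $C=[0,1]\times[1,2]$ connects the segment $e_0=\{1\}\times[1,2]$ of the inner circle $\partial Q_0$ with the segment $e_1=\{0\}\times[1,2]$ of the outer circle $\partial\Omega$. We orient both circles counterclockwise, so that $e_0$ and $e_1$ point downwards. Let
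\[u=(za_1\,za_2\cdots za_6)^{2k+1}.\]
Given $\beta\in PB$, we obtain a word for $u^\beta$ by replacing each $a_i$ with a word for $a_i^\beta$ that does not contain $z$. Let $\ell_\beta:Z\to Y$ be a rational piecewise linear map that runs through the loops spelled by $u$ along $e_0$, runs through those spelled by $u^\beta$ along $e_1$, and equals $o$ on the rest of $Z$.

We make three more choices, none of which depends on $\beta$.
\begin{itemize}
\item Choose a rational $\delta>0$ such that, for every $c=b_j(t)$, the seven holes of $c$ and the point $o$ have pairwise distance at least $10\delta$, and such that the loops $z,a_1,\dots,a_6$ have distance at least $10\delta$ from the holes of $P$. In particular $\delta\leq1/10$.
\item Refine the unit grid to divide $\Omega_0$ into closed rational squares $T$ with centers $x_T$. Take them so small that each hole over $x$ moves by at most $\delta$ as $x$ ranges over $T\setminus K$.
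\item Choose a finite set $V$ of rational points such that each of the seven loops splits into finitely many rational segments, each lying within distance $\delta$ of a single point of $V$.
\end{itemize}
From $\beta$ we can then compute sets $Z_q$, $q\in V$, that cover $Z$, are finite unions of closed rational axis-parallel segments, and satisfy $\|\ell_\beta-q\|\leq\delta$ on $Z_q$.

\begin{definition}
The set $R_\beta$ consists of the rules
\begin{align}
x\in T&\ \Rightarrow\ \|N(x)-p\|\geq2\delta,\label{r1}\\
x\in Z_q&\ \Rightarrow\ \|N(x)-q\|\leq2\delta,\label{r2}
\end{align}
for all squares $T$, all holes $p$ over $x_T$, and all $q\in V$.
\end{definition}

These rules are propositional, since we use the maximum norm. Their number and their conclusions do not depend on $\beta$. To construct a witness we use point pushing in the sense of Birman \cite{birman}, applied in the input plane.

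\begin{lemma}\label{lem:complete}
If $\beta\in H$, there is a continuous $f:\Omega_0\to[-10,10]^2$ such that every function $N$ with $\|N-f\|\leq\delta$ on $\Omega_0$ obeys $R_\beta$.
\end{lemma}

\begin{proof}
Choose a smooth loop $\lambda$ in the interior of $\Omega\setminus K$, based at the corner $x^*=(1,2)$ of $Q_0$, with $[\lambda]=\beta^{-1}$. Shrink $Q_0$ towards $x^*$, translate the small square along $\lambda$, and expand it again. By the isotopy extension theorem, this motion extends to an isotopy $\Phi_t$ of $\Omega$ that starts at the identity and fixes $\partial\Omega\cup K$ pointwise. Its final map $\Phi$ also fixes $Q_0$ pointwise. Hence $\Phi(C)$ is an embedded band in $\Omega_0\setminus K$ that meets $\partial\Omega_0$ exactly in its ends $e_0$ and $e_1$.

Let $\alpha$ be the top side of $C$, running from $x^*$ to $(0,2)$. The paths $\Phi_t\circ\alpha$ show that $\alpha$ is homotopic to $\lambda\cdot(\Phi\circ\alpha)$ in $\Omega\setminus K$. Since $[\alpha]=1$, we get $[\Phi\circ\alpha]=\beta$. The other side of the band has the same class, because $g$ is defined on the whole band and equals $P$ on its ends.

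We lift $g\circ\Phi:C\to X$ to $E$. Prescribe the second coordinate to be $o$ on the top and bottom sides of $C$, and $\ell_\beta$ on $e_0$. The homotopy lifting property extends this to all of $C$. On $e_1$ the lift is a loop in $Y$ of some class $w\in F$. The boundary of $C$ gives $u\beta=\beta w$ in $\pi_1(E)$, so $w=u^\beta$. Since $g\circ\Phi=P$ near $e_1$, we can insert there a based homotopy in $Y$, after which the lift equals $\ell_\beta$ on $e_1$ too.

Transfer the second coordinate of the lift to $\Phi(C)$ and extend it by $o$ to $\Omega_0$. The resulting continuous function equals $\ell_\beta$ on $Z$ and equals $o$ near $K$. Its value at any $x\notin K$ is not a hole over $x$.

Truncate both coordinates to $[-10,10]$. Then, whenever the value at $x$ has distance less than $4\delta$ from a hole over $x$, move it radially away from this hole to distance $4\delta$. This operation is continuous, as the holes are $10\delta$ apart, vary continuously outside $K$, and nothing is moved near $K$. Call the result $f$. It still equals $\ell_\beta$ on $Z$.

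For $x\in T\setminus K$, the value $f(x)$ has distance at least $4\delta$ from the holes over $x$, hence at least $3\delta$ from those over $x_T$. The latter also holds for $x\in T\cap K$, where $f(x)=o$. On $Z_q$ we have $\|f-q\|\leq\delta$. So \eqref{r1} and \eqref{r2} hold with a margin of $\delta$.
\end{proof}

An arbitrary witness need not be concentrated on one band, and different parts of $u$ might take different routes between the slits. The letter $z$ and the exponent $2k+1$ ensure that at least one period of $u$ stays together.

\begin{lemma}\label{lem:sound}
If a continuous function $N:\Omega_0\to\R^2$ obeys $R_\beta$, then $\beta\in H$.
\end{lemma}

\begin{proof}
By \eqref{r1}, $N(x)$ has distance at least $\delta$ from the holes over $x$ for every $x\notin K$. By \eqref{r2}, $\|N-\ell_\beta\|\leq3\delta$ on $Z$.

\emph{Step 1: exact boundary values.} Triangulate $\Omega_0$ so that $Z$ is a subcomplex, $\ell_\beta$ is affine on its edges, every triangle has diameter less than $1$, and $N$ varies by less than $\delta$ on every triangle. Let $f$ be affine on each triangle, equal to $\ell_\beta$ at the vertices in $Z$, and equal to $N$ at the other vertices. Then $f=\ell_\beta$ on $Z$.

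We claim that $f(x)$ is not a hole over $x$ for any $x\notin K$. Let $\Delta$ be a triangle containing $x$. If $\Delta$ has no vertex in $Z$, then $\|f(x)-N(x)\|<\delta$, which suffices. If $\Delta$ has a vertex $v\in Z$, then the values of $f$ at all three vertices, and hence $f(x)$, lie within $3\delta+\delta+3\delta$ of $\ell_\beta(v)$. This point has distance at least $10\delta$ from the holes over $x$. Indeed, either $v\in K$ and $\ell_\beta(v)=o$, or $v\in\partial\Omega_0$ and $g=P$ on $\Delta$. This proves the claim. As $f=o$ on $K$, it follows that $f$ avoids the origin on all of $\Omega_0$.

\emph{Step 2: cutting the annulus into strips.} Choose a non-vertical line through the origin that contains no value of $f$ at a vertex. Let $\rho$ be its open left half. The image of a triangle is convex and misses the origin, so it meets at most one half of the line. Therefore $f^{-1}(\rho)$ meets a triangle either not at all or in a segment joining interior points of two edges. Thus $f^{-1}(\rho)$ is a disjoint union of simple closed curves and of simple arcs with ends on $\partial\Omega_0$. The two sides of such an arc are mapped to the two sides of the line. Moreover, $f^{-1}(\rho)$ misses $K$.

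Along either boundary circle, $f$ meets $\rho$ exactly once for each letter $z$ and nowhere else, and it always crosses $\rho$ in the same direction. An arc with both ends on one circle would separate the annulus, and that circle would cross it in opposite directions at its two ends. So no such arc exists. Hence there are exactly $6(2k+1)$ arcs, each joining the two circles. We orient them outwards. They cut $\Omega_0$ into $6(2k+1)$ closed discs, which we call strips. Each strip is bounded by two arcs, an inner edge and an outer edge.

A slit is connected and misses the arcs, so it meets only one strip. Divide the strips into $2k+1$ groups of six consecutive ones. There are only $2k$ slits, so one group is disjoint from $K$.

\emph{Step 3: reading off the braid.} On each strip of this group, $g$ is defined everywhere and equals $P$ on the inner and outer edge. So the two arcs bounding the strip have the same class. Consequently all seven arcs of the group have a common class $\gamma\in H$.

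Let $y_\rho$ be the point where the loop $z$ meets $\rho$. Write $z=z_+z_-$, where $z_+$ leads from $o$ to $y_\rho$. Consider a strip of the group. Up to parametrization, $f$ is $z_-a_iz_+$ on its inner edge and $z_-a_j^\beta z_+$ on its outer edge, for some $i$ and $j$.

The map $(g,f)$ sends the strip into $E$, and it sends the four sides to loops at $(P,y_\rho)$. Move the base point to $(P,o)$ along $z_+$. The inner and outer edge become $za_i$ and $za_j^\beta$. Each of the two arcs becomes $\gamma$. Indeed, $f$ maps the arc into the convex set $\rho$, and neither $\rho$ nor $z_+$ contains a hole of any $c\in X$. So the second coordinate can be contracted to $y_\rho$ and then slid to $o$. Since the strip is a disc,
\[za_i\,\gamma=\gamma\,za_j^\beta\quad\text{in }\pi_1(E).\]
By Lemma~\ref{lem:artin},~1.), this says $a_i^\gamma=a_j^\beta$. Then $a_i$ and $a_j$ are conjugate in the free group $F$, so $i=j$. The index $i$ takes all six values on the six strips. Lemma~\ref{lem:artin},~2.) now gives $\beta=\gamma\in H$.
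\end{proof}

\begin{theorem}\label{thm:und}
Fix $n,m\geq2$ and consider networks $\R^n\to\R^m$.

1.) Consistency is $\Sigma_1$-complete. It is $\Sigma_1$-hard already for a fixed number of propositional rules with fixed conclusions.

2.) The hardness persists if ReLU is replaced by any continuous activation that is not a polynomial, and also if only one hidden layer is allowed.

3.) No computable function of the length of a consistent set of propositional rules bounds the number of nodes of its smallest ReLU witness.
\end{theorem}

\begin{proof}
1.) and 2.) That a given ReLU network obeys a given rule of any of the five types is a first-order sentence over the reals, so it is decidable by Tarski's theorem. Enumerating all networks shows membership in $\Sigma_1$.

For hardness, read $R_\beta$ as a set of rules about the first two inputs and the first two outputs. Suppose it has a witness with continuous activation. Setting the other inputs to zero and applying Lemma~\ref{lem:sound} gives $\beta\in H$.

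Conversely, let $\beta\in H$ and take $f$ from Lemma~\ref{lem:complete}. For a continuous non-polynomial activation, networks with one hidden layer and real weights approximate every continuous function uniformly on compact sets \cite{leshno}. Choose one within $\delta/2$ of $f$ on $\Omega_0$. Sufficiently close rational weights give a network within $\delta$ of $f$. If we let it ignore the other inputs and set the other outputs to zero, it is a witness. So $R_\beta$ is consistent exactly if $\beta\in H$, and Lemma~\ref{lem:mih} applies.

3.) Suppose there were such a bound. Given $\beta$, list the finitely many architectures within the bound for $R_\beta$. For each of them, decide by Tarski's theorem whether some real weights make it obey $R_\beta$. If $\beta\in H$, one of the answers is positive. If one is positive, then $\beta\in H$ by Lemma~\ref{lem:sound}. This would decide membership in $H$.
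\end{proof}

\section{Consistency with one input or one output}\label{sec:dec}

We now show that neither dimension in Theorem~\ref{thm:und} can be lowered. Let $R$ be a set of rules. The hyperplanes occurring in its conditional parts divide $\R^n$ into \emph{input cells}, the nonempty sets on which the corresponding affine functions have prescribed signs. The hyperplanes in the conclusions, together with all hyperplanes $y_i=y_j$ for $i\neq j$, divide $\R^m$ into \emph{output cells}. Cells are convex and relatively open. A cell that meets the closure $\bar\kappa$ of a cell $\kappa$ is contained in $\bar\kappa$ and is called a \emph{face} of $\kappa$. This includes $\kappa$ itself.

For an input cell $\sigma$, let $Y_\sigma$ be the set of outputs that the local rules allow on $\sigma$. It is a union of output cells, and $N$ obeys the local rules exactly if $N(\sigma)\subseteq Y_\sigma$ for all $\sigma$.

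We name cells by their sign vectors. Linear programming decides in polynomial time whether a sign vector names a cell. The face relation and the condition $\kappa\subseteq Y_\sigma$ can be read off from the sign vectors. In fixed dimension there are polynomially many cells, and they can be listed in polynomial time by inserting one hyperplane after another.

First let $m=1$. Monotonicity rules are then void. The total monotonicity rules together say that $N(x)\leq N(x+v)$ for all $x$ and all $v\in W$, where $W$ is the sum of the cones $\{v\mid Av\geq0\}$, or $\{0\}$ if there are no such rules. We call such functions \emph{$W$-monotone}.

Let $M$ be a positive integer such that all one-point output cells lie in $(-M,M)$. Truncating a witness to $[-M,M]$ gives a witness, so we replace $Y_\sigma$ by $Y_\sigma\cap[-M,M]$. Its connected components are polynomially many intervals.

\begin{definition}
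Let $J$ be a component of $Y_\sigma$ and $J'$ a component of $Y_\tau$. Put $a=\inf J$ and $b=\sup J'$. We say that $(\sigma,J)$ \emph{clashes} with $(\tau,J')$ if

i) $a>b$ and $\bar\sigma+W$ meets $\bar\tau$, or

ii) $a=b\notin J$ and $\sigma+W$ meets $\bar\tau$, or

iii) $a=b\notin J'$ and $\bar\sigma+W$ meets $\tau$.
\end{definition}

\begin{lemma}\label{lem:oneout}
For $m=1$, the set $R$ is consistent if and only if one can choose a component $J_\sigma$ of every $Y_\sigma$ without any clash.
\end{lemma}

\begin{proof}
Let $N$ be a truncated witness. The connected set $N(\sigma)$ lies in one component $J_\sigma$. If $x\in\bar\sigma$, $v\in W$ and $x+v\in\bar\tau$, then
\[\inf J_\sigma\leq N(x)\leq N(x+v)\leq\sup J_\tau.\]
This excludes i). In case ii) the first inequality would be strict for a suitable $x$, and in case iii) the last one, so these are excluded too.

For the converse we adapt the extension formula of McShane \cite{mcshane}. Let $a_\sigma$ and $b_\sigma$ be the infimum and supremum of $J_\sigma$. For a positive integer $L$ put
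\begin{align*}
l_\sigma(x)&=a_\sigma-L\dist(x,\bar\sigma+W),\\
h_\tau(x)&=b_\tau+L\dist(x,\bar\tau-W).
\end{align*}
These functions are $W$-monotone. They are continuous and piecewise linear with rational coefficients, as $\bar\sigma+W$ and $\bar\tau-W$ are rational polyhedra.

If $a_\sigma>b_\tau$, these two polyhedra are disjoint by i), so they have positive distance. Choose $L$ so that $L$ times each of these distances exceeds $2M$. Then $l_\sigma(x)\leq h_\tau(x)$ for all $\sigma,\tau,x$, and equality requires
\begin{equation}\label{eq:tight}
a_\sigma=b_\tau\quad\text{and}\quad x\in(\bar\sigma+W)\cap(\bar\tau-W).
\end{equation}
Let $l=\max_\sigma l_\sigma$, $h=\min_\tau h_\tau$ and $N=(l+h)/2$. The function $N$ is $W$-monotone, and a network computes it by Lemma~\ref{lem:pl}. For $x\in\sigma$ we have
\[a_\sigma=l_\sigma(x)\leq l(x)\leq N(x)\leq h(x)\leq h_\sigma(x)=b_\sigma.\]
If $N(x)=a_\sigma$, then $l(x)=h(x)=a_\sigma$, so $l_\sigma(x)=h_\tau(x)$ for some $\tau$. By \eqref{eq:tight}, $a_\sigma=b_\tau$ and $\sigma+W$ meets $\bar\tau$. As there is no clash of type ii), $a_\sigma\in J_\sigma$. In the same way, $N(x)=b_\sigma$ implies $b_\sigma\in J_\sigma$ by iii). Hence $N(\sigma)\subseteq J_\sigma$.
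\end{proof}

Now let $n=1$. Number the input cells $\sigma_0,\dots,\sigma_{2r}$ from left to right, so that those with odd index are points and the others are open intervals. Let $\Gamma$ be the directed graph whose vertices are the pairs $(i,\kappa)$ with an output cell $\kappa\subseteq Y_{\sigma_i}$. It has an edge from $(i,\kappa)$ to $(i',\kappa')$ in two cases:
\begin{itemize}
\item $i'=i$ is even, and one of $\kappa,\kappa'$ is a face of the other;
\item $i'=i+1$, and the output cell paired with the odd index is a face of the other one.
\end{itemize}
A walk is \emph{complete} if it leads from index $0$ to index $2r$.

For a column $A$, the condition $Ax\leq Ax'$ means $x\leq x'$, $x\geq x'$ or $x=x'$, or it is always true. So a non-local rule is either void or demands that $\mu(N(x))$ is nondecreasing, nonincreasing or constant in $x$. Here $\mu$ is a coordinate, or the indicator function of the set where a given index is an argmax. Such an indicator is constant on output cells.

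\begin{lemma}\label{lem:onein}
For $n=1$, the set $R$ is consistent if and only if there are a complete walk $(i_1,\kappa_1),\dots,(i_t,\kappa_t)$ and rational points $y_j\in\kappa_j$ such that, for each non-local rule, the sequence $\mu(y_1),\dots,\mu(y_t)$ has the demanded monotonicity.
\end{lemma}

\begin{proof}
Let $N$ be a witness. Subdivide $\R$ by finitely many rational points, including the one-point input cells, so that $N$ maps each resulting open interval into a single output cell. By continuity, the output cell at a subdivision point is a face of those on the two adjacent intervals. Evaluating $N$ at each subdivision point and at one rational point of each interval gives the walk and the $y_j$.

Conversely, no odd index is repeated on a walk, so there are rationals $x_1<\dots<x_t$ with $x_j\in\sigma_{i_j}$. Put $N(x_j)=y_j$, interpolate linearly, and continue constantly on both ends. Let $x_j<x<x_{j+1}$. One of the two corresponding vertices, say $(i,\kappa)$, has even index and has the other output cell as a face of $\kappa$. Then $x\in\sigma_i$. Also $N(x)\in\kappa$, since $N(x)$ is a proper convex combination of a point of $\kappa$ and a point of $\bar\kappa$. So the local rules hold. Furthermore, between $x_j$ and $x_{j+1}$ each function $\mu\circ N$ is affine or keeps the value it has at one of these two points. So the other rules hold as well.
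\end{proof}

\begin{theorem}\label{thm:dec}
In each of the two cases $n=1$ and $m=1$ the following hold.

1.) Consistency is decidable, even if rules of all five types are mixed.

2.) Consistency of local rules is in P if the other dimension is fixed.

3.) Consistency of local rules is PSPACE-complete if the other dimension is part of the input. It is PSPACE-hard already for three propositional rules.
\end{theorem}

\begin{proof}
We begin with the upper bounds for $m=1$, which we obtain for all five types. Number the components of $Y_\sigma$ from left to right by $1,\dots,c_\sigma$, and let $j_\sigma$ be the number of the chosen one. Encode it by Boolean variables ``$j_\sigma\geq s$'', with clauses stating that $j_\sigma\geq s+1$ implies $j_\sigma\geq s$ and that $1\leq j_\sigma\leq c_\sigma$.

Both the infima and the suprema of the components increase strictly. So if component $s$ of $Y_\sigma$ clashes with component $t$ of $Y_\tau$, then increasing $s$ or decreasing $t$ gives a clash of type i). The choices without clash are therefore exactly those that satisfy the clause $j_\sigma<s\lor j_\tau>t$ for every such clash. By Lemma~\ref{lem:oneout}, consistency is equivalent to the satisfiability of the resulting 2-CNF formula.

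The variables of this formula have names of polynomial length, and its clauses can be recognized in polynomial time by linear programming. It is unsatisfiable exactly if some literal and its negation reach each other in its implication graph \cite{aspvall}. By Savitch's theorem this can be tested in polynomial space. For fixed $n$ the formula can be built and tested in polynomial time.

Now let $n=1$. For local rules, Lemma~\ref{lem:onein} only asks for a complete walk in $\Gamma$. This is again a reachability problem, solvable in polynomial space, and in polynomial time for fixed $m$.

For general rules, suppose a walk as in Lemma~\ref{lem:onein} visits a vertex three times. This vertex has even index and thus an edge to itself. We can delete everything between the first and the last visit, since subsequences of monotone sequences are monotone. So only finitely many walks have to be considered. For each of them, the conditions on the $y_j$ form a system of rational linear equations and inequalities. This proves 1.), 2.) and the upper bound in 3.).

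For hardness we use the following problem, which is PSPACE-complete by Gopalan et al.\ \cite{gopalan}. Given a 3-CNF formula $S$ in $d$ variables and satisfying assignments $s,t$, can $s$ be turned into $t$ by flipping one variable at a time while $S$ stays satisfied? We may assume that no clause contains complementary literals.

Let $X_S$ be the set of points of $[0,1]^d$ at which every clause has a positive literal with coordinate $1$ or a negative literal with coordinate $0$. This is a propositional condition of linear size. The set $X_S$ is the union of the faces of the cube all of whose vertices satisfy $S$. So $s$ can be turned into $t$ exactly if both lie in the same component of $X_S$.

For $n=1$, $m=d$ take the rules
\begin{gather*}
x\in[0,1]\Rightarrow N(x)\in X_S,\\
x=0\Rightarrow N(x)=s,\qquad x=1\Rightarrow N(x)=t.
\end{gather*}
A witness gives a path from $s$ to $t$ in $X_S$, and a sequence of flips gives a polygonal path and thus a witness. For $n=d$, $m=1$ take
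\begin{gather*}
x\in X_S\Rightarrow N(x)\in\{0,1\},\\
x=s\Rightarrow N(x)=0,\qquad x=t\Rightarrow N(x)=1.
\end{gather*}
A witness is constant on the component $X'$ of $s$, so $t\notin X'$. If $t\notin X'$, then $\min(1,\dist(x,X'))$ is a witness, because disjoint faces of the cube have distance $1$. Since PSPACE is closed under complement, both cases are PSPACE-hard.
\end{proof}

\section{Exhaustiveness}\label{sec:exh}

Exhaustiveness is used in two senses in \cite{wurm}. Its definition there speaks about single inputs, while the proof of \cite[Theorem~4]{wurm} is about the uniqueness of the witness. We treat both.

\begin{definition}
A set of local rules is \emph{pointwise exhaustive} if it allows at most one output at every input. A set of rules is \emph{globally exhaustive} if all its witnesses compute the same function.
\end{definition}

\begin{theorem}\label{thm:exh}
For local rules the following hold.

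1.) Pointwise exhaustiveness is co-NP-complete.

2.) For fixed $n,m\geq2$, global exhaustiveness is $\Pi_1$-complete. It is $\Pi_1$-hard already for consistent sets of propositional rules.

3.) If $n=1$ or $m=1$, global exhaustiveness is decidable.
\end{theorem}

\begin{proof}
1.) Hardness is due to Wurm \cite[Theorem~3]{wurm}: a rule demanding $N(x)=0$ unless $x$ is a satisfying assignment of a given formula is pointwise exhaustive exactly if the formula is unsatisfiable. A negative answer is certified by an input cell $\sigma$ together with two distinct output cells in $Y_\sigma$, or with one of positive dimension.

2.) We can search for two witnesses and a rational input at which they differ, so the problem is in $\Pi_1$. For hardness let $y^*=(12,\dots,12)$. Replace every conclusion $\psi$ of $R_\beta$ by $\psi\lor N(x)=y^*$, and add the rule that $\|N(x)\|\leq11$ or $N(x)=y^*$ for all $x$. The constant $y^*$ is a witness. Since $\R^n$ is connected, every other witness avoids $y^*$ and thus obeys $R_\beta$, which implies $\beta\in H$. If $\beta\in H$, we get a second witness by truncating the one from the proof of Theorem~\ref{thm:und} to $[-11,11]^m$, which does not change it over $\Omega_0$. So the new set is globally exhaustive exactly if $\beta\notin H$.

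3.) First decide whether $R$ is consistent, and accept if it is not. Otherwise find a witness $N_0$ by enumeration. Choose a rational point $x_\sigma$ in every full-dimensional input cell $\sigma$. Accept if none of the sets
\[R\cup\{x=x_\sigma\Rightarrow N(x)\neq N_0(x_\sigma)\}\]
is consistent. All these tests are possible by Theorem~\ref{thm:dec}, and a rejection is clearly correct.

Suppose that two witnesses differ. Then they differ at a rational point $x$ of some full-dimensional cell $\sigma$. Take a rational polytope in $\sigma$ whose interior contains $x$ and $x_\sigma$. As in the proof of \cite[Theorem~4]{wurm}, coning over its boundary gives a piecewise linear homeomorphism that maps $x_\sigma$ to $x$ and is the identity outside the polytope. Composing both witnesses with it gives two witnesses that differ at $x_\sigma$. One of them differs from $N_0$ there, so the algorithm rejects.
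\end{proof}

Wurm showed that the only functions that local rules can determine uniquely are constants, and asked whether this stays true if rules of types iv) and v) are added. It does not.

\begin{example}
Let $n=2$ and $m=3$. Take total monotonicity rules with the matrices $(1\ 0)$, $(0\ 1)$ and $(1\ 1)$ for the outputs $1$, $2$ and $3$, respectively. They force
\[N(x)=(f_1(x_1),f_2(x_2),f_3(x_1+x_2))\]
with continuous functions $f_i$. Add oblique rules saying that $N(x)_1+N(x)_2=N(x)_3$ for all $x$, that $N(0,0)=(0,0,0)$, and that $N(1,0)_1=1$. Setting $x_1=0$ or $x_2=0$ shows $f_1=f_2=f_3$. This function is additive and continuous and maps $1$ to $1$, so it is the identity. The rules are thus obeyed by exactly one continuous function, the non-constant map $x\mapsto(x_1,x_2,x_1+x_2)$.
\end{example}

\section{Conclusion and Further Questions}

Checking rules against a given ReLU network is a co-NP problem. In contrast, whether they fit any network at all is decidable precisely when there is a single input or a single output. In all other dimensions the obstacle is continuity itself, so a different continuous non-polynomial activation does not remove it. We leave the following questions open.

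1.) What is the smallest number of rules for which consistency is undecidable when $n=m=2$? Our construction gives a large constant.

2.) What is the exact complexity of consistency for $n=1$ when local rules are mixed with total monotonicity rules?

3.) For classifying networks, where the conclusions only see the argmax of the output, how many classes are needed for undecidability?

\end{document}
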